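# One-Class Clustering without Curvature Bounds: Approximation Schemes and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

One-Class Clustering asks for the $s$ points of a dataset that have the smallest average Bregman divergence to a common center. Gupta and Ghosh (2005) showed that their global search is within a factor $1+\kappa$ of optimal, where $\kappa$ is the ratio of the largest to the smallest curvature of the generating function. We remove the curvature assumption and bring the factor down to $1+\epsilon$. It suffices that reversing the arguments of the divergence changes it by at most a constant factor $A$. For separable divergences, this is exactly the condition under which the original search has any bounded ratio. For $A\ge2$, the running time is polynomial with exponent $O((1+1/\epsilon)^A)$. When $\kappa$ is finite, we obtain the exponent $O(1+\kappa/(\epsilon+\epsilon^2))$ for every $\epsilon>0$. Under Gap-ETH, the second exponent is optimal up to a constant factor for all $\kappa\ge2$ and all $\epsilon$, and the first must be $(1/\epsilon)^{\Omega(A)}$. Even Squared Euclidean Distance needs exponent $\Omega(\epsilon^{-1/2})$.

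## 1. Introduction

Many datasets contain one small coherent group of points inside a large irrelevant background. One-Class Clustering looks for that group and ignores the rest (Crammer & Chechik, 2004). Gupta and Ghosh (2005) measured coherence by the average Bregman divergence to a center, and proposed a global search, HOCC, that tries every data point as the center. Their Proposition 3.2 states that if the generating function satisfies $l\le\phi''\le u$, then HOCC is within a factor $1+\kappa$ of optimal, where $\kappa=u/l$.

Later work improved the factor but kept the assumption. For Squared Euclidean Distance, Shenmaier (2012) gave a $(1+\epsilon)$-approximation whose exponent of $n$ is $O(1/\epsilon)$, and Kel'manov and Romanchenko (2014) excluded a fully polynomial scheme unless P = NP. Ackermann et al. (2010) extended the sampling lemma of Inaba et al. (1994) to $\mu$-similar divergences, which are those with finite $\kappa$ after a linear change of variables. Enumerating their samples gives a $(1+\epsilon)$-approximation with exponent $O(1+\kappa/\epsilon)$. The survey of Blömer et al. (2016) names the $\mu$-similar divergences as the largest class with known approximation algorithms for clustering. This class excludes functions as simple as $t^4$ and $|t|^{3/2}$. Recent lower bounds for $k$-means (Karthik & Minzer, 2026) concern a factor multiplying a fixed polynomial. We know of no earlier lower bound showing that the exponent for our problem must grow with $\kappa$ or $1/\epsilon$.

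In this paper we replace curvature by the *asymmetry* $A=\sup D(y,x)/D(x,y)$. It is at most $\sqrt\kappa$, and it is finite for many divergences with $\kappa=\infty$. We show that HOCC has ratio $1+A$, and that a search over means of several points has ratio $1+\epsilon$ whenever $A$ is finite. We then determine how much time a given ratio requires. Table 1 summarizes the results.

*Table 1.* Exponent of the running time needed for ratio $1+\epsilon$. Lower bounds assume Gap-ETH and apply to all algorithms.

| Divergences | Previously | Upper bound here | Lower bound here |
|---|---|---|---|
| Asymmetry at most $A$ ($A\ge8$, small $\epsilon$) | none known | $O((1+1/\epsilon)^A)$ | $(1/\epsilon)^{\Omega(A)}$ |
| Curvature ratio at most $\kappa$ ($\kappa\ge2$, all $\epsilon$) | $O(1+\frac{\kappa}{\epsilon})$ | $O(1+\frac{\kappa}{\epsilon+\epsilon^2})$ | $\Omega(1+\frac{\kappa}{\epsilon+\epsilon^2})$ |
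| Squared Euclidean ($\epsilon\le1$) | $O(1/\epsilon)$ | unchanged | $\Omega(\epsilon^{-1/2})$ |

Section 2 defines the cost and collects the properties of divergences that we use. Section 3 gives the search and its optimality bounds. Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2. Cost Function

Let $\phi$ be continuously differentiable and strictly convex on a convex set $S\subseteq\mathbb R^d$. Its Bregman divergence is
$$D(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .$$
We call $\phi$ *separable* if $\phi(x)=\sum_i f(x_i)$ for one scalar function $f$.

**Definition 1**: *Given a set $Z\subset S$ of $n$ points and a size $s$, find $G\subseteq Z$ with $|G|=s$ and a center $c$ that minimize*
$$Q_{AD}(G,c)=\frac1s\sum_{p\in G}D(p,c).$$

We write OPT for the minimum. For fixed $c$, the best $G$ consists of the $s$ points closest to $c$. For fixed $G$, the best $c$ is the mean, by the following identity.

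**Lemma 2.1.** (Banerjee et al., 2005) *If $X$ takes finitely many values in $S$ and has mean $\mu$, then for every $c\in S$,*
$$\mathbb E D(X,c)=\mathbb E D(X,\mu)+D(\mu,c),\qquad \mathbb E D(X,\mu)=\mathbb E\phi(X)-\phi(\mu).$$

**Curvature and asymmetry:** We say that $\phi$ has *curvature ratio at most $\kappa$* if $\phi-\frac l2\|\cdot\|^2$ and $\frac u2\|\cdot\|^2-\phi$ are convex for some $l>0$ and $u=\kappa l$. We say that $\phi$ has *asymmetry at most $A$* if $D(y,x)\le A\,D(x,y)$ for all $x,y\in S$. The least such $A$ is the reciprocal of the symmetry coefficient of Bauschke et al. (2017). A separable $\phi$ has the same asymmetry as $f$.

The next two properties are elementary. The differential inequality behind the first is the directional admissibility of Abdelkader et al. (2023).

**Proposition 2.2.** *If the asymmetry is at most $A$, then for $0\le t\le1$,*
$$D(c+t(x-c),c)\le t^{1+1/A}D(x,c).$$

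*Proof.* Put $x_t=c+t(x-c)$ and $g(t)=D(x_t,c)$. Then $tg'(t)=D(x_t,c)+D(c,x_t)\ge(1+1/A)g(t)$. Hence $g(t)/t^{1+1/A}$ is nondecreasing. □

**Proposition 2.3.** *Suppose the curvature ratio is at most $\kappa$. Put $v=\frac l2\|y-x\|^2$ and $w=D(y,x)-v\ge0$. Then*
$$D(x,y)\le v-w+2\sqrt{(\kappa-1)vw}.\tag{1}$$
*In particular, the asymmetry is at most $\sqrt\kappa$.*

*Proof.* Let $g(t)=D(x+t(y-x),x)-vt^2$. Then $g(0)=g'(0)=0$ and $g(1)=w$. The derivative $g'$ is nondecreasing and $2(\kappa-1)v$-Lipschitz, so
$$g'(1)^2=\int_0^1 2g'g''\,dt\le4(\kappa-1)vw.$$
Since $D(x,y)=v+g'(1)-w$, this gives (1). By Cauchy–Schwarz, the right side of (1) is at most $\sqrt\kappa\sqrt{(v-w)^2+4vw}=\sqrt\kappa\,D(y,x)$. □

**Examples:** The first two families include functions with $\kappa=\infty$.

*Polynomials.* A strictly convex polynomial has asymmetry bounded in terms of its degree alone. If $g$ is its restriction to a segment, the two divergences between the endpoints are $\int_0^1t|g''|\,dt$ and $\int_0^1(1-t)|g''|\,dt$. These are two norms of $g''$ in a finite-dimensional space, so they are equivalent.

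*Powers.* For $0<\alpha\le1$, the function $f(t)=|t|^{1+\alpha}/(1+\alpha)$ has asymmetry at most $4/\alpha$. Indeed, for $x\ne y$ and $M=\max(|x|,|y|)$,
$$D(x,y)\ge\tfrac\alpha2M^{\alpha-1}(x-y)^2,\qquad D(x,y)+D(y,x)=(x-y)(f'(x)-f'(y))\le2M^{\alpha-1}(x-y)^2.$$
Kindermann (2018) and Nilsson and Giselsson (2025) study the asymmetry of powers in more detail.

*KL Divergence.* On $[\lambda,\nu]^d$ we have $\kappa=\nu/\lambda$, while the asymmetry is at most $1+\ln\kappa$. For scalars with $x/y=e^z>1$, the larger divergence is $D(x,y)$, and $D(x,y)/D(y,x)=z-1+z^2/(e^z-1-z)\le z+1$.

## 3. Algorithms

### 3.1. Global Search: $m$-HOCC

Algorithm 1 takes as candidate centers the means of at most $m$ data points, as in Inaba et al. (1994) and Ackermann et al. (2010). For $m=1$ it is HOCC. It uses $O(n^{m+1})$ divergence evaluations. What is new in this section is the analysis.

**Algorithm 1** $m$-HOCC

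```
Input:  Data Z, cluster size s, integer m.
Output: Cluster G and center c.
  for each sequence of 1 to m points of Z (repeats allowed) do
    c = mean of the sequence
    G = the s points p of Z with smallest D(p, c)
    record (G, c)
  end for
  return the recorded pair with smallest Q_AD(G, c)
```

Let ALG be the cost returned, and let $G^*$ be an optimal cluster with mean $\mu$. Draw $X_1,X_2,\dots$ independently and uniformly from $G^*$, and let $c_j$ be the mean of the first $j$ draws. For $j\le m$, the point $c_j$ is a candidate, so for every outcome
$$\mathrm{ALG}\le Q_{AD}(G^*,c_j)=\mathrm{OPT}+D(\mu,c_j).\tag{2}$$

### 3.2. Optimality Bounds without Curvature

The usual analysis bounds $D(\mu,c_j)$ by a Euclidean variance, which requires curvature bounds. We instead track how the cost of the sample grows. This bookkeeping comes from online density estimation (Azoury & Warmuth, 2001).

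**Theorem 3.1.** *Suppose the asymmetry is at most $A$.*

*(a) HOCC is within a factor $1+A$ of optimal.*

*(b) If $A\ge2$, $\epsilon>0$ and $m+1\ge4(1+1/\epsilon)^A$, then $m$-HOCC is within a factor $1+\epsilon$ of optimal.*

Since $A$ is only an upper bound, part (b) covers every divergence of finite asymmetry.

*Proof.* For (a), average (2) with $j=1$, and use $\mathbb E D(\mu,X_1)\le A\,\mathbb E D(X_1,\mu)=A\cdot\mathrm{OPT}$.

For (b), let $C_j=\sum_{i\le j}D(X_i,c_j)$, so that $C_1=0$. For $j\ge2$, Lemma 2.1 applied to the first $j$ draws and the center $c_{j-1}$ gives
$$C_{j-1}+D(X_j,c_{j-1})=C_j+jD(c_j,c_{j-1}).$$
Since $c_j=c_{j-1}+\frac1j(X_j-c_{j-1})$, Proposition 2.2 yields
$$C_j-C_{j-1}\ge(1-j^{-1/A})\,D(X_j,c_{j-1}).$$
Put $M=m+1$. For $2\le j\le M$, the conditional expectation of $D(X_j,c_{j-1})$ given the earlier draws is $Q_{AD}(G^*,c_{j-1})\ge\mathrm{ALG}$. Also $C_M\le\sum_{i\le M}D(X_i,\mu)$, by Lemma 2.1. Therefore
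$$\mathrm{OPT}\ge\frac{\mathbb E C_M}{M}\ge\Big(1-\frac1M\sum_{j=1}^Mj^{-1/A}\Big)\mathrm{ALG}\ge\Big(1-\frac A{A-1}M^{-1/A}\Big)\mathrm{ALG}.$$
For $A\ge2$ we have $(A/(A-1))^A\le4$. By the choice of $M$, the last factor is at least $1-\epsilon/(1+\epsilon)=1/(1+\epsilon)$. □

Part (a) improves $1+\kappa$ to $1+\sqrt\kappa$ in general, and to $2+\ln\kappa$ for KL Divergence, at no extra cost in time. The next result shows that, for this search, the hypothesis cannot be weakened.

**Proposition 3.2.** *Let $\phi$ be separable, with $f$ of asymmetry exactly $A\in[1,\infty]$. Over all dimensions and datasets, the supremum of $\mathrm{ALG}/\mathrm{OPT}$ equals $1+A$ for HOCC, and is at least $A/(4m)$ for $m$-HOCC.*

*Proof.* Fix scalars $x\ne y$ and let $n=s=d$. The $i$-th point has $x$ in coordinate $i$ and $y$ elsewhere. The center $(y,\dots,y)$ shows that $\mathrm{OPT}\le D(x,y)$. HOCC pays $(1-1/d)(D(x,y)+D(y,x))$. Letting $d\to\infty$ and optimizing over $x,y$ proves the first claim.

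Now take $d=2m$. Every candidate center has at least $m$ coordinates equal to $y$, so $\mathrm{ALG}\ge D(x,y)/2$. The center $(x,\dots,x)$ shows that $\mathrm{OPT}\le2mD(y,x)$. □

Thus, for a separable divergence, the worst-case ratio of $m$-HOCC either tends to $1$ as $m$ grows or is infinite for every $m$.

### 3.3. Optimality Bounds with Curvature

**Theorem 3.3.** *If the curvature ratio is at most $\kappa$, $\epsilon>0$ and*
$$m\ge\frac{\kappa+\epsilon}{\epsilon(1+\epsilon)},$$
*then $m$-HOCC is within a factor $1+\epsilon$ of optimal. In particular, its ratio is at most $1+\min\{\kappa/m,\sqrt{\kappa/m}\}$.*

*Proof.* The function $\psi(y)=D(y,\mu)-\frac l2\|y-\mu\|^2$ is convex and nonnegative. Put $V=\frac l2\mathbb E\|X_1-\mu\|^2$ and $W=\mathbb E\psi(c_m)$. Jensen's inequality gives $V+W\le V+\mathbb E\psi(X_1)=\mathrm{OPT}$. Independence gives $\frac l2\mathbb E\|c_m-\mu\|^2=V/m$. By (1), Cauchy–Schwarz and the inequality of arithmetic and geometric means,
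$$
\begin{aligned}
\mathbb E D(\mu,c_m)&\le\frac Vm-W+2\sqrt{\frac{(\kappa-1)VW}{m}}\\
&\le\frac Vm-W+(1+\epsilon)W+\frac{(\kappa-1)V}{(1+\epsilon)m}\\
&=\epsilon W+\frac{\kappa+\epsilon}{(1+\epsilon)m}V\;\le\;\epsilon\cdot\mathrm{OPT}.
\end{aligned}
$$
Now apply (2). Both $\epsilon=\kappa/m$ and $\epsilon=\sqrt{\kappa/m}$ satisfy the condition on $m$. □

## 4. Hardness Results

**Assumption:** We use the randomized Gap Exponential Time Hypothesis, Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017), as stated by Chalermsook et al. (2017, Conjecture 2.5). It concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some $\delta',\eta'>0$, no bounded-error algorithm running in time $O(2^{\delta'N})$ distinguishes satisfiable formulas from those in which every assignment violates an $\eta'$ fraction of the clauses.

The standard gap-preserving degree reduction and gadgets (Papadimitriou & Yannakakis, 1991) have linear size. Hence Gap-ETH gives constants $\delta,\eta\in(0,1)$ and an integer $\Delta$ for which neither of the following problems can be solved in randomized time $O(2^{\delta N})$.

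* **SAT.** The input has $N$ clauses, each on three distinct variables, and each variable occurs at most $\Delta$ times. In a yes-instance the formula is satisfiable. In a no-instance every assignment violates at least $\eta N$ clauses.
* **CUT.** The input is a loopless multigraph with $N$ vertices and degrees at most $\Delta$, and an integer $U\le\Delta N/2$. In a yes-instance some bipartition leaves at most $U$ edges uncut. In a no-instance every bipartition leaves at least $U+\eta N$ edges uncut.

For the separable divergence generated by $f$, let $\tau(f,\epsilon)$ be the infimum of all $\tau\ge1$ such that a bounded-error algorithm achieves ratio $1+\epsilon$ in time $O((\text{input length})^\tau)$. The hidden constant may depend on $f$ and $\epsilon$.

**Theorem 4.1.** *Under Gap-ETH there is a constant $c>0$ for which the following hold.*

*(a) For all $\kappa\ge2$ and $\epsilon>0$, some $f$ of curvature ratio at most $\kappa$ has $\tau(f,\epsilon)\ge c\kappa/(\epsilon(1+\epsilon))$.*

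*(b) For all integers $k\ge2$ and all $\epsilon\le c$, the function $f(t)=|t|^{1+1/k}$, whose asymmetry is at most $4k$, has $\tau(f,\epsilon)\ge(c/\epsilon)^{k/2}$.*

*(c) For $f(t)=t^2$ we have $\tau(f,\epsilon)\ge c/\sqrt\epsilon$.*

Part (a) matches Theorem 3.3 over its whole range of $\epsilon$. It also shows that the ratio $1+\sqrt\kappa$ of HOCC is optimal, up to a constant factor, among algorithms with any fixed exponent. Part (b) shows that the exponential dependence on $A$ in Theorem 3.1 is necessary. Part (c) excludes a running time of the form $F(\epsilon)\cdot\mathrm{poly}(n,d)$ for Squared Euclidean Distance.

### 4.1. Datasets used

Our datasets are images of random words. We draw just enough words for a planted cluster to appear, and this limits the relative entropy of every cluster. Subsampling a product instance is an idea of Berman and Schnitger (1992), used under Gap-ETH by Chalermsook et al. (2017).

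Throughout, $f$ is even, strictly convex and continuously differentiable, with $f(0)=0$. Within each reduction, $f$ and all parameters are fixed while the instance grows. Parameters can be taken rational, and all gaps are constant, so finite precision suffices.

**Lemma 4.2.** *Fix a distribution $P$ with full support on a finite alphabet $\Sigma$, and fix $h>0$. Draw $n=\lceil\exp(hr+r^{3/4})\rceil$ independent words from $P^r$.*

*(i) With probability $1-o(1)$, every choice of $r$ of the words satisfies $\sum_{i=1}^r\mathrm{KL}(q_i\|P)\le hr+2r^{3/4}$. Here $q_i$ is the empirical distribution of their $i$-th letters.*

*(ii) Let $\Pi=\pi_1\times\dots\times\pi_r$ be chosen in advance, with the $\pi_i$ from a fixed finite family and $\mathrm{KL}(\pi_i\|P)=h$. Suppose $r$ independent draws from $\Pi$ have some property with probability $1-o(1)$. Then, with probability $1-o(1)$, some $r$ of the words have that property.*

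*Proof.* (i) A sample of size $r$ from $P$ has empirical distribution $q$ with probability at most $e^{-r\,\mathrm{KL}(q\|P)}$ (Cover & Thomas, 2006, Section 11.1). The positions are independent. There are at most $(r+1)^{|\Sigma|r}$ possible tuples $(q_i)$ and at most $n^r$ choices of words. The failure probability is therefore at most
$$n^r(r+1)^{|\Sigma|r}e^{-r(hr+2r^{3/4})}=\exp(-r^{7/4}+O(r\log r)).$$

(ii) Let $\ell(w)=\ln(\Pi(w)/P^r(w))$ and $\mathcal T=\{w:\ell(w)\le hr+r^{3/4}/2\}$. Hoeffding's inequality gives $\Pi(\mathcal T)\ge1-e^{-\Omega(\sqrt r)}$. Mark each drawn word $w\in\mathcal T$ independently with probability $\exp(\ell(w)-hr-r^{3/4}/2)$.

The number of marked words is binomial with mean at least $\Pi(\mathcal T)e^{r^{3/4}/2}$, so it is at least $r$ with probability $1-o(1)$. The first $r$ marked words are independent with law $\Pi(\cdot\mid\mathcal T)$. Their joint law is within total variation distance $r(1-\Pi(\mathcal T))=o(1)$ of $\Pi^r$. □

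**From words to points:** We set $s=r$, map each word $w$ to a bounded vector $z(w)$ with $O(r)$ coordinates, and choose a threshold $T=O(r)$. We then give each point private coordinates, in which it equals $1$ and all other points equal $0$. It receives the smallest positive number of these that raises its $\phi$-value to at least $T$.

Each point has $O(r)$ private coordinates. In the $\phi$-value of a cluster mean, all private coordinates together contribute $O(r^2f(1/r))=o(r)$, because $f'(0)=0$. By Lemma 2.1, the cost of any cluster $G$ at its best center is
$$\frac1r\sum_{w\in G}\max\{T,\phi(z(w))\}-\phi(\bar z)+o(r),\tag{3}$$
where $\bar z$ is the mean of $z(w)$ over $G$. The error term is uniform in $G$.

The dataset has length $n^{2+o(1)}$ and can be built in that time. Suppose that $n=e^{\theta N+o(N)}$ and that a $(1+\epsilon)$-approximation decides SAT or CUT. Then $2\theta\,\tau(f,\epsilon)\ge\delta\ln2$, and so
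$$\tau(f,\epsilon)\ge\frac{\delta}{3\theta}.\tag{4}$$

**Choice of divergence:** For part (a), rounding down lets us assume that $\kappa$ is an integer. We use a quadratic plus a Huber function, namely the even function $f_{\kappa,a}$ with
$$f_{\kappa,a}(0)=0,\qquad f_{\kappa,a}'(t)=t+(\kappa-1)\min(t,a)\quad(t\ge0).$$
Its curvature ratio is at most $\kappa$.

### 4.2. Large ratios

The Huber term behaves like a multiple of $|t|$. It therefore makes a cluster expensive unless its points agree in sign in almost every coordinate.

**Proposition 4.3.** *Under Gap-ETH, for every integer $\kappa\ge2$ and every $\epsilon>0$ there is $a>0$ with $\tau(f_{\kappa,a},\epsilon)=\Omega(\kappa/(1+\epsilon)^2)$.*

*Proof.* Let $H_2$ be the binary entropy in nats. Choose $\beta_0>0$, depending only on $\eta$, such that
$$H_2(\beta)+\beta\ln7\le(1-\beta)\eta-\eta/2\qquad\text{for }0\le\beta\le\beta_0.$$
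Put
$$\sigma=\lceil2\Delta(1+\epsilon)/\beta_0\rceil,\qquad a=\frac{\sigma}{\kappa-1},\qquad K=\Big\lfloor\frac{\kappa-1}{\sigma^2}\Big\rfloor.$$
If $K=0$, the claim follows from $\tau\ge1$. Otherwise $\sigma a\le1/K$, and $f=f_{\kappa,a}$ satisfies
$$\sigma|t|-\frac1{2K}\le f(t)\le\sigma|t|+\frac{t^2}2.\tag{5}$$

Split the clauses of a SAT instance into $r=N/K$ groups of size $K$. To make this possible we add fewer than $K$ clauses on new variables, which affects only the $o(1)$ terms below. The $i$-th letter of a word names a clause of group $i$ and one of its seven satisfying assignments. Apply Lemma 4.2 with $P$ uniform on these $7K$ letters and $h=\ln7$.

A letter defines a vector indexed by the at most $3N$ variables. It has entries $\pm1$ on the three assigned variables and $0$ elsewhere. Let $z(w)$ be the sum of these vectors over the letters of $w$. Every $z(w)$, and hence every mean $\bar z$, has $\ell_1$-norm at most $3r$ and entries bounded by $\Delta$.

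Take $T=3\sigma r+\frac32\Delta r$, so that $\phi(z(w))\le T$ for every word. By (3) and (5), up to $o(r)$ the cost of a cluster lies between
$$\sigma(3r-\|\bar z\|_1)\qquad\text{and}\qquad\sigma(3r-\|\bar z\|_1)+3\Delta r.$$

*Yes-instances.* Let $\pi_i$ be uniform on the $K$ letters of group $i$ that agree with a fixed satisfying assignment. Then $\mathrm{KL}(\pi_i\|P)=\ln7$. By Lemma 4.2(ii), some cluster uses only such letters. No signs cancel in it, so $\|\bar z\|_1=3r$ and $\mathrm{OPT}\le3\Delta r+o(r)$.

*No-instances.* Take any cluster, and let $x$ be the assignment given by the signs of $\bar z$, with ties broken arbitrarily. Let $\beta$ be the fraction of the cluster's letters that disagree with $x$. The inner product of a letter's vector with $x$ is $3$ if the letter agrees, and at most $1$ otherwise. Thus $\|\bar z\|_1=\langle x,\bar z\rangle\le(3-2\beta)r$.

Pick a uniformly random word of the cluster and a uniformly random position. This gives one of the $7N$ clause–assignment pairs. By Lemma 4.2(i), its entropy is at least
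$$\ln r+\ln(7K)-\ln7-o(1)=\ln N-o(1).$$
At most $(1-\eta)N$ pairs agree with $x$, so the entropy is also at most
$$H_2(\beta)+(1-\beta)\ln((1-\eta)N)+\beta\ln(7N).$$
Hence $H_2(\beta)+\beta\ln7\ge(1-\beta)\eta-o(1)$, which forces $\beta>\beta_0$ for large $N$. Therefore
$$\mathrm{OPT}\ge2\beta_0\sigma r-o(r)\ge4\Delta(1+\epsilon)r-o(r).$$

A $(1+\epsilon)$-approximation separates the two cases. The claim follows from (4) with $\theta=(\ln7)/K$. □

### 4.3. Ratios close to one

For small $\epsilon$ we use words in which each letter carries only a slight bias. Fix $0<p\le1$. Let $P$ give probability $p/2$ to each of $\pm1$ and probability $1-p$ to $0$, omitting the letter $0$ if $p=1$. Put
$$\Lambda(\theta)=\ln(1-p+p\cosh\theta),\qquad I(t)=\sup_\theta\,\big(\theta t-\Lambda(\theta)\big).$$
The function $I$ is even and continuous on $[-1,1]$, and smooth inside. Every distribution $q$ with mean $t$ satisfies $\mathrm{KL}(q\|P)\ge I(t)$. For $|t|<1$, equality holds for the tilt $q(\xi)\propto P(\xi)e^{\theta\xi}$ with $\theta=I'(t)$.

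**Estimates for $I$:** Since $\Lambda''\le1$, we have $I'(t)\ge t$ on $(0,1)$. For $\theta\ge0$, differentiation gives $\Lambda'(\theta)\ge p\tanh\theta$ and
$$\frac p{\cosh^2\theta}\le\Lambda''(\theta)=p\,\frac{p+(1-p)\cosh\theta}{(1-p+p\cosh\theta)^2}\le p\cosh\theta.$$
If $0\le t\le p/16$, then $\theta=I'(t)$ has $\tanh\theta\le1/16$. Since $I''(t)=1/\Lambda''(\theta)$, it follows that $0.99\le pI''(t)\le1.01$. Integrating,
$$0.99\,\frac tp\le I'(t)\le1.01\,\frac tp,\qquad\frac{tI''(t)}{I'(t)}\ge0.98,\qquad I(t)\le\frac{t^2}p\qquad(0<t\le p/16).\tag{6}$$

**Forcing a common bias:** Let $\rho(t)=f'(t)/I'(t)$ for $0<t<1$. This is the rate at which a coordinate of the mean converts relative entropy into a lower cost. For $0<b\le p/4$ and $0<\omega\le1$, call $b$ *$\omega$-stable* if

* $\rho\ge\rho(b)$ on $(0,b)$ and $\rho\le\rho(b)$ on $(b,1)$, and
* $t^\omega\rho(t)$ is nonincreasing on $[b/2,2b]$.

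Stability forces most coordinates of a good cluster's mean to be close to $\pm b$, so that the mean encodes a bipartition.

**Proposition 4.4.** *Under Gap-ETH there is $c_0>0$ with the following property. If $f'$ is concave on $[0,1]$ and $b$ is $\omega$-stable, then*
$$\tau(f,\epsilon)\ge\frac\delta{3I(b)}\qquad\text{whenever}\qquad\epsilon\le c_0\,\frac{\omega f(b)}{pf(1)}.$$

*Proof.* Define the even function
$$\Psi(t)=\rho(b)\big(I(t)-I(b)\big)-\big(f(t)-f(b)\big).$$
On $(0,1)$ we have $\Psi'(t)=f'(t)(\rho(b)/\rho(t)-1)$. Thus $\Psi$ is nonincreasing on $[0,b]$, nondecreasing on $[b,1]$, and nonnegative.

For $0\le y\le1/2$, stability gives
$$\frac{\rho(b)}{\rho(b+yb)}\ge(1+y)^\omega\ge1+\frac{\omega y}2,\qquad\frac{\rho(b)}{\rho(b-yb)}\le(1-y)^\omega\le1-\omega y.$$
Convexity of $f$ gives $f'(b+yb)\ge f(b)/b$. Concavity of $f'$ gives $f'(b-yb)\ge f'(b)/2\ge f(b)/(2b)$. Hence $|\Psi'(b\pm yb)|\ge\omega yf(b)/(2b)$.

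Put $\zeta=\eta/(3\Delta)$ and $B=\lceil8\Delta/(\omega\zeta^2)\rceil$. Call $t$ *bad* if $\big||t|-b\big|\ge\zeta b$. Integrating the last bound gives
$$B\,\Psi(t)\ge\tfrac14B\omega\zeta^2f(b)\ge2\Delta f(b)\qquad\text{for bad }t.\tag{7}$$

Next let $L(t,t')=f(t)+f(t')-2f(\frac{t-t'}2)$. It is nonnegative because $f$ is even and convex. We have $L(b,-b)=0$ and $L(b,b)=L(-b,-b)=2f(b)$. For $0\le y\le1$, concavity of $f'$ and convexity of $f$ give $y^2f(b)\le f(yb)\le yf(b)$. So if $t$ and $t'$ have the same sign and neither is bad,
$$L(t,t')\ge2\big((1-\zeta)^2-\zeta\big)f(b)\ge2(1-3\zeta)f(b).\tag{8}$$

Given a CUT instance, apply Lemma 4.2 with $r=N$ and $h=I(b)$. For $t\in[-1,1]^N$, let $z(t)$ consist of $B-\deg(i)$ copies of $t_i$ for each vertex $i$, and two copies of $(t_i-t_j)/2$ for each edge $ij$. The map $z$ is linear, and
$$\phi(z(t))=B\sum_if(t_i)-\sum_{ij}L(t_i,t_j).\tag{9}$$
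Set $T=3pBf(1)N$ and $C=T-BNf(b)+2Uf(b)$. Since $2U\le\Delta N\le BN$, we have $C\le T$.

*Yes-instances.* Let $x\in\{\pm1\}^N$ leave at most $U$ edges uncut, and let $\pi_i$ be the tilt of $P$ with mean $bx_i$. Since $\cosh\theta\le1+|\sinh\theta|$, this tilt is nonzero with probability at most $p+b\le2p$. By Hoeffding's inequality, $N$ draws from $\Pi$ have the following two properties with probability $1-o(1)$:

* each draw $w$ has at most $3pN$ nonzero letters, so $\phi(z(w))\le T$;
* their mean is $bx+o(1)$, uniformly over coordinates.

Lemma 4.2(ii), (3) and (9) now give $\mathrm{OPT}\le C+o(N)$.

*No-instances.* Let $t$ be the mean of the words in any cluster. Lemma 4.2(i) gives $\sum_iI(t_i)\le NI(b)+o(N)$, and therefore
$$\sum_if(t_i)\le Nf(b)-\sum_i\Psi(t_i)+o(N).$$
By (3) and (9), the cost of the cluster is at least
$$T-BNf(b)+B\sum_i\Psi(t_i)+\sum_{ij}L(t_i,t_j)-o(N).$$

The signs of $t$ define a bipartition with $U'$ uncut edges, where $U+\eta N\le U'\le\Delta N/2$. By (7), the term of a bad vertex supplies $2f(b)$ for each edge at that vertex. Every uncut edge without a bad endpoint satisfies (8). The two sums together are thus at least
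$$2(1-3\zeta)f(b)U'\ge2f(b)(U+\eta N/2).$$
Hence $\mathrm{OPT}\ge C+\eta f(b)N-o(N)$.

A $(1+\epsilon)$-approximation separates the two cases if $\epsilon T\le\eta f(b)N/2$, that is, if $\epsilon\le\eta f(b)/(6pBf(1))$. Since $B\le9\Delta/(\omega\zeta^2)$, we may take $c_0=\eta\zeta^2/(54\Delta)$. The claim follows from (4) with $\theta=I(b)$. □

*Proof of Theorem 4.1.* We exhibit a stable point in each case.

**Part (a):** Put $p=3/(\kappa+1)$, $b=\gamma p$ with $0<\gamma\le1/128$, and $a=b/2$. Let $f=f_{\kappa,a}$. Then $f'(b)=3b/(2p)$, so (6) gives $1.48\le\rho(b)\le1.52$. There are three ranges to check.

* For $t\le a$, we have $\rho(t)\ge\kappa p/1.01>1.9$.
* For $a<t\le8b$, we have $t\rho'(t)/\rho(t)\le t/(t+a)-0.98\le16/17-0.98<-1/30$.
* For $t\ge8b$, we have $\rho(t)\le t/I'(t)+(\kappa-1)a/I'(8b)\le1+3/15.84<1.2$.

Thus $b$ is $\frac1{30}$-stable. Moreover,
$$f(b)\ge\tfrac12bf'(b)=\tfrac34\gamma^2p,\qquad f(1)\le\tfrac12+(\kappa-1)a\le1,\qquad I(b)\le\gamma^2p.$$
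Proposition 4.4 gives $\tau(f,\epsilon)\ge\delta\kappa/(9\gamma^2)$ whenever $\epsilon\le c_0\gamma^2/40$. Choosing $\gamma^2=\Theta(\epsilon)$ proves (a) for all $\epsilon$ below some constant $\epsilon_0$. For $\epsilon\ge\epsilon_0$ we have $1+\epsilon=O(\epsilon)$, and Proposition 4.3 proves (a).

**Part (b):** Rescale $f$ so that $f'(t)=t^{1/k}$ for $t\ge0$. For $0<y\le1/32$, put $b=y^k$ and $p=32y^{k-1}\le1$. Then $b/p=y/32$.

On $(0,p/16]$, which contains $2b$, the estimates (6) give $t\rho'(t)/\rho(t)\le1/k-0.98<-1/3$. For $t\ge p/16$,
$$\rho(t)\le\frac1{I'(p/16)}\le\frac{16}{0.99}<\frac{32}{1.01}\le\rho(b).$$
Thus $b$ is $\frac13$-stable. Also $f(b)/(pf(1))=y^2/32$ and $I(b)\le y^k$. Proposition 4.4 gives $\tau(f,\epsilon)\ge\delta/(3y^k)$ whenever $\epsilon\le c_0y^2/96$. Choosing $y^2=\Theta(\epsilon)$, with constants independent of $k$, proves (b).

**Part (c):** Take $f(t)=t^2/2$, $p=1$ and $0<b\le1/16$. Then $I'=\operatorname{artanh}$, so
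$$\frac1{\rho(t)}=\sum_{j\ge0}\frac{t^{2j}}{2j+1}.$$
Hence $\rho$ is decreasing. For $t\le1/2$ we have $-t\rho'(t)/\rho(t)\ge(2t^2/3)/(4/3)=t^2/2$. Thus $b$ is $(b^2/8)$-stable.

Proposition 4.4 gives $\tau(f,\epsilon)\ge\delta/(3b^2)$ whenever $\epsilon\le c_0b^4/8$. Choosing $b^4=\Theta(\epsilon)$ proves (c) for small $\epsilon$. For the remaining $\epsilon$ it follows from $\tau\ge1$, after decreasing $c$. □

## 5. Concluding Remarks

Bounded asymmetry, with no assumption on curvature, is enough to approximate One-Class Clustering arbitrarily well in polynomial time. For curvature ratio $\kappa\ge2$, Theorems 3.3 and 4.1 determine the trade-off between time and accuracy under Gap-ETH, up to a constant factor in the exponent. We have not tried to optimize that factor.

Two questions remain open. For Squared Euclidean Distance, our bounds leave the exponent between $\Omega(\epsilon^{-1/2})$ and $O(1/\epsilon)$. For divergences of infinite asymmetry, such as KL Divergence with arbitrarily small coordinates, Proposition 3.2 rules out only $m$-HOCC. We do not know whether infinite asymmetry rules out every approximation scheme for a separable divergence.

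## References

Abdelkader, A., Arya, S., da Fonseca, G. D., & Mount, D. M. (2023). Approximate nearest neighbor searching with non-Euclidean and weighted distances. arXiv:2306.15621.

Ackermann, M. R., Blömer, J., & Sohler, C. (2010). Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms*, *6*(4).

Azoury, K. S., & Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, *43*, 211–246.

Banerjee, A., Merugu, S., Dhillon, I. S., & Ghosh, J. (2005). Clustering with Bregman divergences. *Journal of Machine Learning Research*, *6*, 1705–1749.

Bauschke, H. H., Bolte, J., & Teboulle, M. (2017). A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Mathematics of Operations Research*, *42*, 330–348.

Berman, P., & Schnitger, G. (1992). On the complexity of approximating the independent set problem. *Information and Computation*, *96*, 77–94.

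Blömer, J., Lammersen, C., Schmidt, M., & Sohler, C. (2016). Theoretical analysis of the k-means algorithm: A survey. arXiv:1602.08254.

Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., & Trevisan, L. (2017). From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. arXiv:1708.04218.

Cover, T. M., & Thomas, J. A. (2006). *Elements of information theory* (2nd ed.). Wiley.

Crammer, K., & Chechik, G. (2004). A needle in a haystack: Local one-class optimization. *Proc. ICML*.

Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, TR16-128.

Gupta, G., & Ghosh, J. (2005). Robust one-class clustering using hybrid global and local search. *Proc. ICML*.

Inaba, M., Katoh, N., & Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *Proc. Symposium on Computational Geometry*, 332–339.

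Karthik C. S., & Minzer, D. (2026). Almost optimal lower bounds under Almost ETH for approximating Euclidean k-means. arXiv:2611.14892.

Kel'manov, A. V., & Romanchenko, S. M. (2014). FPTAS for solving a problem of search for a vector subset. *Diskretnyi Analiz i Issledovanie Operatsii*, *21*(3), 41–52.

Kindermann, S. (2018). A note on the approximate symmetry of Bregman distances. arXiv:1808.06790.

Manurangsi, P., & Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *Proc. ICALP*.

Nilsson, M., & Giselsson, P. (2025). The symmetry coefficient of positively homogeneous functions. arXiv:2504.18296.

Papadimitriou, C. H., & Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, *43*, 425–440.

Shenmaier, V. V. (2012). An approximation scheme for a problem of search for a vector subset. *Journal of Applied and Industrial Mathematics*, *6*, 381–386.
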